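\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmH}{\mathbf{H}}
\newcommand{\rmI}{\mathbf{I}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Iterative Optimal Brain Surgeon Revisited:\\ Quadratic Convergence from a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iterative Optimal Brain Surgeon (I-OBS) repeatedly minimizes the quadratic Taylor model of a loss over $k$-sparse vectors. The main theorem of \citet{wu2024} states that it converges locally at a quadratic rate. Their proof treats each step as a Newton step followed by a pruning correction, and bounds the correction by spectral estimates and a hard-thresholding inequality. We give a proof consisting of two displayed estimates, which avoids this decomposition: the model is no larger at the new iterate than at the solution, and its gradient at the solution is a Taylor remainder. The argument also proves more. It needs no first-order smoothness, and it lowers the rate constant to $M/\mu$, where $M$ is the restricted Lipschitz constant of the Hessian and $\mu$ is the strong convexity parameter. An example shows that this is the best constant depending only on $M$ and $\mu$.
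\end{abstract}

\section{Introduction}

Second-order pruning methods use the curvature of a loss to decide which parameters to remove and how to adjust the others. \citet{wu2024} connected these methods to sparse recovery through the Iterative Optimal Brain Surgeon (I-OBS). For a loss on $\R^d$ with a $k^*$-sparse minimizer $\theta^*$, their Theorem~1 states that the $k$-sparse iterates satisfy
\begin{equation}\label{eq:original}
\|\theta_{t+1}-\theta^*\|_2\le\left(1+\sqrt{\frac{L}{\mu}\,\frac{d-k^*}{d-k}}\right)\frac{M}{2\mu}\,\|\theta_t-\theta^*\|_2^2 .
\end{equation}
Here $\mu$ measures strong convexity, and $L$ and $M$ measure restricted first- and second-order smoothness.

The two terms in parentheses come from the two parts of their proof. The first accounts for a dense Newton step. The second accounts for pruning its result, and takes most of the work. We show that the pruning step need not be estimated at all.

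{\bf Contributions.} The only property of an I-OBS step that we use is that it does at least as well as $\theta^*$ on the quadratic model.
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:original}. It uses no property of top-$k$ thresholding and no spectral bound on the pruning matrices.
\item The same proof replaces the factor in parentheses, which is always at least $2$, by $2$. It does so without the first-order smoothness assumption.
\item We show by example that the resulting constant $M/\mu$ is sharp.
\end{itemize}

\section{Related Work}

{\bf Pruning and sparse recovery.} I-OBS takes its pruning rule from the Optimal Brain Surgeon of \citet{hassibi1992}. Its first-order counterpart is iterative hard thresholding \citep{blumensath2009}. The idea of minimizing successive Taylor models under a sparsity constraint goes back at least to the Newton Greedy Pursuit method of \citet{yuan2014}, who analyze its estimation error and convergence. We have not compared our argument with the details of their proof, and we claim no priority for the fast local convergence of this iteration. \citet{zhou2021} prove quadratic convergence for a different method, which selects supports from gradient information.

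{\bf Newton-type methods.} The Taylor remainder bound below is the one used in the textbook analysis of Newton's method \citep[Section~1.2]{nesterov2018}. Quadratic rates for proximal Newton methods are proved by \citet{lee2014}, and under restricted assumptions by \citet{li2017}. Their subproblems are convex, whereas the I-OBS subproblem is not.

{\bf Further comparison.} Comparing a minimizer with the target and expanding the square is a standard device. Statisticians call it the \emph{basic inequality} \citep[Chapter~6]{buhlmann2011}, and \citet{raskutti2011} apply it to sparsity-constrained least squares. A comparison with the target also gives the factor $2$ in the analysis of \citet{blumensath2009}. Among second-order analyses, the closest in spirit that we know is by \citet{garber2025}. He observes that, for convex composite problems, it suffices to solve each Newton subproblem roughly as well as the global solution does, and he obtains convergence of order $3/2$ in function value. Our contribution is to show that this classical comparison gives all of \eqref{eq:original}, with one assumption fewer and a sharp constant.

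\section{Derivation and convergence of I-OBS}

We recall the setting of \citet{wu2024}, check that their two descriptions of the method agree, and then prove the rate.

\subsection{Notation}

We write $\|\theta\|_0$ for the number of nonzero entries of $\theta\in\R^d$, and call $\theta$ \emph{$k$-sparse} if $\|\theta\|_0\le k$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm and its operator norm. For positive definite $\rmH$, put $\|v\|_{\rmH}^2=v^\top\rmH v$. The standard basis is $e_1,\dots,e_d$. For $S\subseteq\{1,\dots,d\}$, the matrix $\rmI_S\in\R^{|S|\times d}$ has rows $e_i^\top$ with $i\in S$.

\subsection{Problem Setup and Assumptions}

The task is to minimize a twice differentiable function $f\colon\R^d\to\R$ over the $k$-sparse vectors. The assumptions and their numbering follow \citet{wu2024}.

\begin{assumption}[Sparse solution]\label{a:sol}
$f$ has a minimizer $\theta^*$ over $\R^d$, and $k^*:=\|\theta^*\|_0\le k\le d$.
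\end{assumption}

\begin{assumption}[Strong convexity]\label{a:cvx}
$f$ is $\mu$-strongly convex with $\mu>0$. Equivalently, $\nabla^2f(\theta)\succeq\mu\rmI$ for all $\theta$.
\end{assumption}

\begin{assumption}[Restricted first-order smoothness]\label{a:L}
$v^\top\nabla^2f(\theta)v\le L\|v\|_2^2$ whenever $\|\theta\|_0\le k$ and $\|v\|_0\le d-k$.
\end{assumption}

\begin{assumption}[Restricted second-order smoothness]\label{a:M}
$\|\nabla^2f(\theta)-\nabla^2f(\theta')\|_2\le M\|\theta-\theta'\|_2$ whenever $\|\theta\|_0+\|\theta'\|_0\le 2k+k^*$.
\end{assumption}

We consider a step taken from a $k$-sparse point $\theta_t$. Every iterate produced by the method is $k$-sparse, so this concerns only the initial point. The original proof needs the same condition to apply Assumptions~\ref{a:L} and~\ref{a:M} at $\theta_t$, and \eqref{eq:original} can fail without it (Proposition~\ref{p:dense}).

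\subsection{I-OBS as Model Minimization}

Let $\rmH_t=\nabla^2f(\theta_t)$. An I-OBS step is defined by
\begin{equation}\label{eq:step}
\theta_{t+1}\in\argmin_{\|\theta\|_0\le k}q_t(\theta),
\qquad
q_t(\theta)=\langle\nabla f(\theta_t),\theta-\theta_t\rangle+\tfrac12\|\theta-\theta_t\|_{\rmH_t}^2 ,
\end{equation}
with ties broken arbitrarily. \citet[Algorithm~1, Option~2]{wu2024} also give the step in explicit form. Put $\theta_t^+=\theta_t-\rmH_t^{-1}\nabla f(\theta_t)$ and $\rmH_t^S=\rmI_S^\top(\rmI_S\rmH_t^{-1}\rmI_S^\top)^{-1}\rmI_S$, with $\rmH_t^\emptyset=0$. The explicit step is
\begin{equation}\label{eq:explicit}
S_{t+1}\in\argmin_{|S|=d-k}\,(\theta_t^+)^\top\rmH_t^S\theta_t^+,
\qquad
\theta_{t+1}=\theta_t^+-\rmH_t^{-1}\rmH_t^{S_{t+1}}\theta_t^+ .
\end{equation}
Our convergence proof uses only \eqref{eq:step}. To cover \eqref{eq:explicit} as well, we reprove their Lemma~2, using orthogonality in place of Lagrange multipliers.

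\begin{lemma}\label{l:explicit}
If $\rmH_t$ is positive definite, then the step \eqref{eq:explicit} satisfies \eqref{eq:step}.
\end{lemma}

\begin{proof}
Up to an additive constant, $q_t(\theta)=\frac12\|\theta-\theta_t^+\|_{\rmH_t}^2$. Fix $S$ and let $u=\rmH_t^{-1}\rmH_t^S\theta_t^+$. Then $\rmI_Su=\rmI_S\theta_t^+$, so $\theta_t^+-u\in\ker\rmI_S$. Also $\rmH_tu$ is supported in $S$, so $u$ is $\rmH_t$-orthogonal to $\ker\rmI_S$. Thus $\theta_t^+-u$ is the point of $\ker\rmI_S$ nearest to $\theta_t^+$ in the $\rmH_t$-norm, at squared distance $u^\top\rmH_tu=(\theta_t^+)^\top\rmH_tu=(\theta_t^+)^\top\rmH_t^S\theta_t^+$. The claim follows because the $k$-sparse vectors are the union of the spaces $\ker\rmI_S$ with $|S|=d-k$.
\end{proof}

\subsection{Local convergence of I-OBS}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:sol}, \ref{a:cvx} and~\ref{a:M}, every I-OBS step from a $k$-sparse point $\theta_t$ satisfies
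\begin{equation}\label{eq:main}
\|\theta_{t+1}-\theta^*\|_2\le\frac{M}{\mu}\,\|\theta_t-\theta^*\|_2^2 .
\end{equation}
In particular, if $k<d$ and Assumption~\ref{a:L} also holds, then \eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Put $\Delta=\theta_{t+1}-\theta^*$ and $v=\theta^*-\theta_t$. Since $\theta^*$ is feasible in \eqref{eq:step}, expanding $q_t$ about $\theta^*$ gives
\begin{equation}\label{eq:compare}
0\ge q_t(\theta_{t+1})-q_t(\theta^*)
=\langle\nabla q_t(\theta^*),\Delta\rangle+\tfrac12\|\Delta\|_{\rmH_t}^2
\ge\|\Delta\|_2\Big(\frac\mu2\|\Delta\|_2-\|\nabla q_t(\theta^*)\|_2\Big).
\end{equation}
Hence $\|\Delta\|_2\le\frac2\mu\|\nabla q_t(\theta^*)\|_2$. Since $\nabla f(\theta^*)=0$, we have $\nabla q_t(\theta^*)=\nabla f(\theta_t)+\rmH_tv-\nabla f(\theta^*)$, and so
\begin{equation}\label{eq:taylor}
\|\nabla q_t(\theta^*)\|_2
=\Big\|\int_0^1\big(\nabla^2f(\theta_t)-\nabla^2f(\theta_t+\tau v)\big)v\,d\tau\Big\|_2
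\le\int_0^1M\tau\|v\|_2^2\,d\tau=\frac M2\|v\|_2^2 .
\end{equation}
Assumption~\ref{a:M} applies here because $\|\theta_t\|_0+\|\theta_t+\tau v\|_0\le k+(k+k^*)$.\footnote{The same assumption shows that $\tau\mapsto\nabla f(\theta_t+\tau v)$ has a bounded derivative on $[0,1]$. This map is therefore Lipschitz, which justifies the integral formula.} This proves \eqref{eq:main}.

If $k<d$, then Assumptions~\ref{a:cvx} and~\ref{a:L} give $\mu\le e_1^\top\rmH_te_1\le L$. As $d-k^*\ge d-k$, the factor in parentheses in \eqref{eq:original} is at least $2$. So \eqref{eq:main} implies \eqref{eq:original}.
\end{proof}

At the endpoint $k=d$, the fraction in \eqref{eq:original} has denominator zero. The step is then unconstrained, so $\rmH_t\Delta=-\nabla q_t(\theta^*)$, and \eqref{eq:taylor} gives Newton's constant $M/(2\mu)$. Thus \eqref{eq:original} holds whatever value in $[0,\infty]$ is assigned to the fraction.

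\textbf{Discussion and Implications.} If $\theta_1$ is $k$-sparse and $\|\theta_1-\theta^*\|_2\le\mu/(2M)$, induction on \eqref{eq:main} gives
\[
\|\theta_t-\theta^*\|_2\le\frac{\mu}{M}\,2^{-2^{t-1}} .
\]
Accuracy $\epsilon$ is therefore reached in $O(\log\log\frac1\epsilon)$ steps, from a ball whose radius depends only on $\mu$ and $M$. The same holds for any solver that returns a $k$-sparse point with $q_t(\theta_{t+1})\le q_t(\theta^*)$.

Both our proof and the original one use the remainder bound \eqref{eq:taylor}. The original proof also splits the error at $\theta_t^+$, bounds the pruning correction by the mask score through an eigenvalue computation, passes to the top-$k$ mask, bounds the score of that mask through a second eigenvalue computation, and applies a thresholding lemma of \citet{peste2021}. The single line \eqref{eq:compare} replaces these five steps. The constant $L$ disappears because we never need an upper bound on an $\rmH_t$-norm.

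The new route also avoids an incorrect auxiliary claim. The appendix of the arXiv version of \citet{wu2024} asserts that $\|\rmH_t^{-1}\rmH_t^S\|_2\le1$ because this matrix is a projection. However, the projection is orthogonal for the $\rmH_t$ inner product, and it can increase Euclidean length. For $\rmH_t^{-1}=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and $S=\{1\}$, it maps $e_1$ to $e_1+e_2$. Theorem~\ref{t:main} shows that their conclusion is unaffected.

\subsection{A Variant for Well-Conditioned Losses}

The thresholding lemma quoted by \citet{wu2024} actually supplies the reciprocal of the sparsity ratio printed in \eqref{eq:original}. The corresponding bound is not the one they state, but it improves on \eqref{eq:main} when $L/\mu<(d-k^*)/(d-k)$. We include a short direct proof of it, so that this consequence of their approach is also covered.

\begin{proposition}\label{p:variant}
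Under Assumptions~\ref{a:sol}--\ref{a:M} with $k<d$, every I-OBS step from a $k$-sparse point satisfies \eqref{eq:original} with $\frac{d-k}{d-k^*}$ in place of $\frac{d-k^*}{d-k}$.
\end{proposition}

The proof is in Appendix~\ref{app:variant}. Theorem~\ref{t:main} does not depend on anything in the appendix.

\section{Examples}

Two synthetic losses mark the limits of Theorem~\ref{t:main}. They are constructed in Appendices~\ref{app:sharp} and~\ref{app:dense}.

\paragraph{Example 1: The constant is sharp.} The bound \eqref{eq:main} is twice the bound for Newton's method. This factor is approached when the Newton point lies almost halfway between $\theta^*$ and another sparse point in a narrow valley.

\begin{proposition}\label{p:sharp}
Let $d=3$ and $k=k^*=2$. For all $\mu,M,r>0$ and $c<M/\mu$, there are a function satisfying Assumptions~\ref{a:sol}--\ref{a:M} (for some $L$) and a $k$-sparse $\theta_t$ such that $\|\theta_t-\theta^*\|_2=r$ and $\|\theta_{t+1}-\theta^*\|_2>cr^2$.
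\end{proposition}

\paragraph{Example 2: A dense initial point.} Our proof uses the sparsity of $\theta_t$ only in \eqref{eq:taylor}, so it covers dense initial points when the Hessian is globally $M$-Lipschitz. Under the restricted assumptions, a first step from a dense point must be excluded.

\begin{proposition}\label{p:dense}
For $d=4$ and $k=k^*=1$, there are a function and constants satisfying Assumptions~\ref{a:sol}--\ref{a:M}, and a dense $\theta_1$, for which \eqref{eq:original} fails at $t=1$.
\end{proposition}

\section{Limitations and Future Work}

As in \citet{wu2024}, convergence is local, and the unconstrained minimizer must itself be sparse. The analysis does not make the combinatorial problem \eqref{eq:step} easier to solve. It does reduce what a solver must achieve to the inequality $q_t(\theta_{t+1})\le q_t(\theta^*)$, and it would be useful to know when practical greedy pruners meet this condition. Finally, Proposition~\ref{p:sharp} concerns a single step and lets $L/\mu$ grow. We have not determined the best constant for a fixed condition number.

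\appendix

\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{p:variant}}\label{app:variant}

Here we follow \citet{wu2024} in splitting the error at $\theta_t^+$. Among the $d-k^*$ coordinates where $\theta^*$ vanishes, choose $d-k$ on which $\theta_t^+$ is smallest in magnitude. Let $z$ agree with $\theta_t^+$ on these coordinates and vanish elsewhere. By averaging, $\|z\|_2^2\le\frac{d-k}{d-k^*}\|\theta_t^+-\theta^*\|_2^2$. The point $\theta_t^+-z$ is feasible in \eqref{eq:step}, so
\[
\mu\|\theta_{t+1}-\theta_t^+\|_2^2
\le\|\theta_{t+1}-\theta_t^+\|_{\rmH_t}^2
\le\|z\|_{\rmH_t}^2
\le L\,\frac{d-k}{d-k^*}\,\|\theta_t^+-\theta^*\|_2^2 .
\]
Moreover $\theta^*-\theta_t^+=\rmH_t^{-1}\nabla q_t(\theta^*)$, which has norm at most $\frac{M}{2\mu}\|\theta_t-\theta^*\|_2^2$ by \eqref{eq:taylor}. The triangle inequality finishes the proof. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}\label{app:sharp}

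Put $a=Mr^2/(2\mu)$ and choose $b$ with $\max\{0,cr^2\}<b<2a$. Consider the line
\[
p(s)=(s+r,\;s,\;s-b)/\sqrt3 ,
\]
which has unit direction $u=(1,1,1)/\sqrt3$. The point $p(s)$ is $2$-sparse exactly when $s\in\{-r,0,b\}$. Write each $\theta\in\R^3$ uniquely as $p(s)+w$ with $w\perp u$. For $K\ge\mu$, define
\[
f(\theta)=h(s)+\frac K2\|w\|_2^2,
\qquad h(0)=h'(0)=0,\qquad h''(s)=\mu+M\min\{|s+r|,r\}.
\]
The Hessian is $h''(s)uu^\top+K(\rmI-uu^\top)$. It is $M$-Lipschitz, and its eigenvalues lie between $\mu$ and $L=\max\{K,\mu+Mr\}$. The minimizer $\theta^*=p(0)$ has two nonzero entries. All four assumptions therefore hold.

Take $\theta_t=p(-r)$. Since $h'(-r)=-\mu(r+a)$ and $h''(-r)=\mu$, the model is, up to an additive constant,
\[
q_t(\theta)=\frac\mu2(s-a)^2+\frac K2\|w\|_2^2 .
\]
Let $\theta_{t+1}=p(s_K)+w_K$ be any solution of \eqref{eq:step}. Comparison with $p(b)$ gives
\[
\mu(s_K-a)^2+K\|w_K\|_2^2\le\mu(b-a)^2 .
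\]
Hence $|s_K-a|\le|b-a|<a$, and $w_K\to0$ as $K\to\infty$. The set of $2$-sparse vectors is closed, so every limit point of $s_K$ lies in $\{-r,0,b\}$. Of these, only $b$ is within distance $|b-a|$ of $a$. Thus $s_K\to b$ and $\|\theta_{t+1}-\theta^*\|_2\to b>cr^2$. Any sufficiently large $K$ gives the example. \qed

\subsection{Proof of Proposition~\ref{p:dense}}\label{app:dense}

Let $\theta_1=(1,1,1,1)$. Choose a smooth function $\psi$, compactly supported in the open positive orthant, with $\psi(\theta)=\langle e_1,\theta\rangle$ near $\theta_1$. Set
\[
f(\theta)=\|\theta-e_1\|_2^2+\epsilon\psi(\theta),
\]
where $\epsilon>0$ is small enough that $\nabla^2f\succeq\rmI$ everywhere. Then $\theta^*=e_1$, and the Hessian equals $2\rmI$ at every point with a zero coordinate. Since $2k+k^*=3<d$, the assumptions hold with $\mu=1$, $L=2$ and every $M>0$.

Up to an additive constant, $q_1(\theta)=\|\theta-e_1\|_2^2+\epsilon\langle e_1,\theta\rangle$. Its unconstrained minimizer $(1-\epsilon/2)e_1$ is $1$-sparse, so it equals $\theta_2$. The left side of \eqref{eq:original} is thus $\epsilon/2$, while the right side tends to $0$ as $M\to0$. \qed

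\end{document}
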